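# A Data-Rate Theorem for Multivariable Digital Control with Independent Timing Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability tests for control loops with jitter certify a given controller. They leave open whether a loop that fails could be rescued by a better one. We prove a limit that applies to all causal controllers, including nonlinear and time-varying ones. The plant is linear. Each sensor and actuator is served once per period $T$, at an unknown, independently varying instant in its own window, without time stamps. If the loop can be kept bounded for all timings, then the sum of the real parts of the unstable poles is at most an absolute constant times the sum of the reciprocal window lengths. This holds separately for the sensors and for the actuators. For $m$ actuators, $p$ sensors and windows of length $h$, the largest value attainable by any plant has order $\min(m,p)/h$, whatever the period. If the unstable poles have frequencies at most $\Omega$, the order drops to $\min(m,p)\,\Omega\log(T/h)$ in a stated range of $\Omega$. Below the Nyquist frequency we obtain a polylogarithmic upper bound.

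**Keywords:** Sampled-Data Systems, Jitter, Fundamental Limitations, Data-Rate Theorems, Topological Entropy

## 1 Introduction

A real-time platform cannot promise exact instants for input and output. It can promise that each operation falls into a window, and wider windows are cheaper to provide. Gaukler, Roppenecker and Ulbrich [GRU20] studied this *mostly-periodic* timing with a separate uncertainty for every sensor and actuator. They gave a sufficient stability test for a fixed linear controller and showed that a nominally stable loop tolerates sufficiently narrow windows.

When a loop is unstable for the windows on offer, the designer must change either the controller or the platform. This paper gives conditions under which changing the controller cannot help. The measurements are noise-free real numbers, and the controller may have unlimited memory and may probe the plant. Even so, a channel with a window of length $h$ can compensate at most $O(1/h)$ of the plant's entropy rate, and the contributions of the channels add up. The constant is independent of the plant, its order, the period and the number of channels. We also construct plants that attain this order, so the dependence on the windows cannot be improved.

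## 2 Related Work

Most results on uncertain timing are sufficient conditions for the stability of a given loop or for the success of a linear design. See the survey [Het+17] and, more recently, [CKF19, GRU20, SL26]. For constant clock offsets, [WOH16] finds the exact range that time-invariant linear controllers tolerate on a first-order plant.

Two papers that treat arbitrary controllers are closest to ours. Okano, Wakaiki, Yang and Hespanha [OWYH18] let the whole state be sampled with one time-varying clock offset. They find a tight limit for scalar plants, and show that there is *no* limit once the plant has two distinct poles. Ding, Peres, Ranade and Zhai [DPRZ16] prove that a scalar plant observed through multiplicative noise, which they motivate by jitter, cannot be stabilized if it grows too fast. We show that a limit exists for plants of every order when each scalar channel has its own timing, and that it constrains the *sum* of the unstable poles. We know of no earlier bound of this kind.

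Classical data-rate theorems compare this sum with a given channel capacity [TM04, NE04], or with a total capacity distributed over several inputs [QGC13]. In [KFR18] the message is encoded in the transmission times. In our setting no capacity is given, and finding one is the problem.

Our actuator argument is a second-moment argument in the tradition of the uncertainty threshold principle [AKG77]. Our sensor argument uses a random walk that slows down near constraints. That idea comes from the Dikin walk [KN12] and from constructive discrepancy theory [LM15].

## 3 Problem Statement

**System Model:** We use the plant and timing model of [GRU20]. The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,$$
where $B$ has columns $b_1,\dots,b_m$ and $C$ has rows $c_1,\dots,c_p$. The windows $W_{\mathrm u,i},W_{\mathrm y,j}\subset(-T/2,T/2)$ are closed intervals of positive lengths $h_{\mathrm u,i},h_{\mathrm y,j}$.

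The loop starts at $t_0=T/2$ with input $u_0=0$. In period $k\ge1$, input $i$ switches to the value $u_k^{(i)}$ at time $kT+t_{ik}$, and sensor $j$ returns $y_k^{(j)}=c_jx(kT+s_{jk})$. A *timing* is any choice of the numbers $t_{ik}\in W_{\mathrm u,i}$ and $s_{jk}\in W_{\mathrm y,j}$.

**Formalization:** A *controller* is any sequence of Borel maps $(y_1,\dots,y_{k-1})\mapsto u_k$. It may depend on the plant and the windows, but it is not told the timing.

**Definition 3.1.** The plant *can be kept bounded* if some controller achieves $\sup(|x(t)|+|u(t)|)<\infty$ for each initial state. The supremum is over all $t\ge t_0$ and all timings.

This is weaker than *exponential stability*, by which we mean $|x(t)|+|u(t)|\le De^{-\alpha(t-t_0)}|x(t_0)|$ with fixed $D,\alpha>0$, for all timings.

**Goal:** We want to know how large the entropy rate
$$\operatorname{ent}(A):=\sum_{\lambda}\max(\operatorname{Re}\lambda,0)$$
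of such a plant can be. The sum runs over the eigenvalues of $A$, with multiplicity.

## 4 Preliminaries and Notation

We write $\operatorname{avg}_M$ for the Lebesgue average over a set $M$. The lower and upper halves of an interval $W$ are $W^-$ and $W^+$. Linear functionals are row vectors. The *unstable subspace* of a matrix is its spectral subspace for $\operatorname{Re}\lambda>0$. Logarithms are natural.

We use two standard facts about a martingale whose increments have total variance at most $v<\infty$. It converges almost surely. In the scalar case, it ever moves by $b$ or more from its start with probability at most $v/b^2$ (Kolmogorov's inequality).

**Theorem 4.1 (KKM lemma [KKM29], open version).** *Let $O_1,\dots,O_N$ be relatively open subsets of the standard simplex in $\mathbb R^N$. If every point $\pi$ of the simplex lies in some $O_j$ with $\pi_j>0$, then the $O_j$ have a common point.*

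This follows from the usual version for closed sets by shrinking the open cover $O_j\cap\{\pi_j>0\}$ to a closed one.

## 5 Approach

We first state the results and show how they follow from three steps. The steps are proved in Sections 6–9.

**Theorem 5.1 (Timing capacity).** *If the plant can be kept bounded, then*
$$\operatorname{ent}(A)\le 10\sum_{i=1}^m\frac1{h_{\mathrm u,i}}\qquad\text{and}\qquad \operatorname{ent}(A)\le 10^5\sum_{j=1}^p\frac1{h_{\mathrm y,j}}.$$

**Theorem 5.2 (Limited bandwidth).** *Suppose that the plant can be kept bounded and that its unstable eigenvalues satisfy $|\operatorname{Im}\lambda|\le\Omega$. Let $(q,h)$ be either $(m,\min_i h_{\mathrm u,i})$ or $(p,\min_j h_{\mathrm y,j})$, and let $L:=\log(2T/h)$. Then, with an absolute constant $K$,*
$$\operatorname{ent}(A)\le K\,qL\left(\Omega+\frac{qL}{T}\right).$$

**Theorem 5.3 (Attainability).** *Let $T$ and the windows be given, and let $q=\min(m,p)$. In each of the following cases, some plant with the stated properties is exponentially stabilized by a linear controller of period two.*

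*(a) For any numbering of the channels,*
$$\operatorname{ent}(A)\ge\frac1{100}\sum_{j=1}^q\frac1{\max(h_{\mathrm u,j},h_{\mathrm y,j})}.$$

*(b) If all windows have length $h$ and $0\le\Omega T\le\sqrt{T/h}$: all eigenvalues satisfy $|\operatorname{Im}\lambda|\le\Omega$, and $\operatorname{ent}(A)\ge K'q(\Omega+1/T)\log(2T/h)$ with an absolute $K'>0$.*

*Proof.* See Section 10. ∎

Together these theorems give the following orders, with absolute implied constants.

**Corollary 5.1.** *Let all windows have length $h$, and put $q=\min(m,p)$ and $L=\log(2T/h)$. The supremum of $\operatorname{ent}(A)$ over the plants that can be kept bounded is $\Theta(q/h)$. If $qL\le\Omega T\le\sqrt{T/h}$, the supremum over those with unstable frequencies at most $\Omega$ is $\Theta(q\,\Omega L)$.*

**Difficulty:** The error caused by sensor jitter is the variation of the output across the window. The controller can use its inputs to flatten the output there, so there is no fixed signal-to-noise ratio. Moreover, a bound on the sum of the poles requires treating all modes together, with no loss in their number.

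**Reduction (Section 6):** Sensors and actuators are described by the same kind of *data* $(V,F,(c_j),(W_j))$, with $h_j:=|W_j|$.

- For sensors, $V$ is the unstable subspace of $A$, $F=A|_V$, and $c_j$ is restricted to $V$.
- For actuators, $V$ is the unstable subspace of $A^\top$, $F=A^\top|_V$, and $c_j$ stands for $b_j^\top|_V$.

In both cases $\operatorname{tr}F=\operatorname{ent}(A)$. Boundedness implies a property (Y) of the sensor data and a property (U) of the actuator data.

**Witnesses (Section 9):** We contradict these properties with free motions that change sharply in one channel although all channels were small before.

**Definition 5.1.** Let $\Gamma>0$ and $\theta\ge0$. A *$(\Gamma,\theta)$-witness* consists of a nonzero $F$-invariant subspace $V'\subset V$ and, for each $j\in J:=\{j: c_j|_{V'}\ne0\}$, a weight $\pi_j>0$, a lag $\ell_j\in(0,h_j/2]$ and a vector $\xi_j\in V'$. With $f_{ij}(t):=c_ie^{-Ft}\xi_j$, we require
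$$f_{jj}(0)-f_{jj}(\ell_j)=1,\qquad \sum_{i\in J}\pi_i\int_\theta^\infty f_{ij}(t)^2\,dt<\frac{\pi_jh_j}{\Gamma}\qquad(j\in J).\tag{1}$$
The set $J$ may be empty.

The windows are *$\theta$-separated* if the intervals $kT+W_j$ for distinct pairs $(j,k)$ have distance at least $\theta$. For $\theta=0$ this always holds.

**Theorem 5.4 (Destabilization).** *Let the windows be $\theta$-separated. A $(\Gamma,\theta)$-witness contradicts (U) if $\Gamma>8$, and it contradicts (Y) if $\Gamma\ge2^{16}$.*

*Proof.* See Section 9. ∎

**Decomposition (Section 7):** If there is no witness, the unstable dynamics can be divided among the channels.

**Definition 5.2.** A *predictable block* for a nonempty channel set $I$ consists of an operator $F$ with spectrum in $\operatorname{Re}\lambda>0$, functionals $(c_j)_{j\in I}$ from which $F$ is observable, and weights $\pi_j>0$, such that
$$\pi_jh_j\,(c_j\xi-c_je^{-F\ell}\xi)^2\le\Gamma\sum_{i\in I}\pi_i\int_\theta^\infty(c_ie^{-Ft}\xi)^2\,dt\tag{2}$$
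for all $j\in I$, all $\ell\in(0,h_j/2]$ and all $\xi$.

**Theorem 5.5 (Decomposition).** *If the data have no $(\Gamma,\theta)$-witness, then $F$ has a block triangular form whose diagonal blocks are predictable blocks for pairwise disjoint channel sets.*

*Proof.* See Section 7. ∎

**Theorem 5.6 (Trace bounding).** *Consider a predictable block.*

*(a) If $\theta=0$, then $\operatorname{tr}F\le(\Gamma+2)\sum_{j\in I}1/h_j$.*

*(b) Let $\Gamma=2^{16}$, $|I|\le q$, and $h_j=h\le\theta=T/(2q)$ for all $j$. If $|\operatorname{Im}\lambda|\le\Omega$ on the spectrum, then $\operatorname{tr}F\le32\,|I|\,L\,(\Omega+24qL/T)$, where $L=\log(2T/h)$.*

*Proof.* See Section 8. ∎

*Proof of Theorem 5.1.* Take $\theta=0$. By Theorem 5.4, the actuator data have no witness with $\Gamma>8$, and the sensor data have none with $\Gamma=2^{16}$. Apply Theorem 5.5 and sum Theorem 5.6(a) over the blocks. For the actuators, let $\Gamma\downarrow8$. ∎

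*Proof of Theorem 5.2.* If $h>T/(2q)$, Theorem 5.1 gives $\operatorname{ent}(A)\le2\cdot10^5q^2/T$. This suffices because $L>\log2$.

Otherwise use Lemma 6.1 to shrink the $q$ windows to length $h$ and to centre them at $-T/2+(j-\frac12)T/q$. They are then $T/(2q)$-separated, and $F$ is unchanged. Apply Theorems 5.4 and 5.5 with $\Gamma=2^{16}$, and sum Theorem 5.6(b) over the blocks. ∎

**Remark 5.1 (Independent timing is essential).** Each bound uses only the windows of its own kind. In particular, the sensor bound also holds when the actuators are exactly timed. It fails if two sensors share their timing, in line with [OWYH18]. For example, take $\dot x_1=ax_1+u^{(1)}$ and $\dot x_2=u^{(2)}$, with exact actuators and both states read at the same unknown instant. With zero input, $x_2$ is read exactly. A ramp in $x_2$ then turns a later reading into a time stamp, which determines $x_1$. The state can now be steered to zero, for every $a$.

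**Remark 5.2 (Scope).** The bounds are necessary conditions, and their sharpness concerns the supremum over plants. For $h\ll T$, the plants of Theorem 5.3(a) have high order and poles above the Nyquist frequency $\pi/T$. For $\Omega\le\pi/T$, Theorem 5.2 gives the much stronger restriction $T\operatorname{ent}(A)=O(q^2L^2)$. Our examples reach only the order $qL$ in that range, and we do not close this gap.

## 6 Reduction to the Unstable Modes

Assume that some controller keeps the plant bounded.

**Sensors.** Fix the actuator timings and let $x(t_0)=e^{At_0}\xi$ with $\xi\in V$. Output $j$ at time $kT+s$ equals
$$Y_{jk}(s;\xi):=\phi_{jk}(s)+c_je^{F(kT+s)}\xi .$$
The forced response $\phi_{jk}$ is continuous and is determined by $y_1,\dots,y_{k-1}$. Hence the sensor data have the following property.

> **(Y)** No nonzero invariant subspace is annihilated by all $c_j$. Moreover, some Borel rule assigns to $y_1,\dots,y_{k-1}$ continuous functions $\phi_{jk}$ on $W_j$ such that, for all $\xi\in V$ and all $s_{jk}\in W_j$, the recursion $y_k^{(j)}=Y_{jk}(s_{jk};\xi)$ gives $\sup_{j,k,s}|Y_{jk}(s;\xi)|<\infty$.

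For the first sentence, note that two initial states in such a subspace would produce the same inputs while their trajectories diverge from each other.

**Actuators.** Fix the sensor timings and let $v_{jk}:=u_k^{(j)}-u_{k-1}^{(j)}$. The vector $z=Ax+Bu$ obeys $\dot z=Az$, except for jumps $b_jv_{jk}$ at the times $kT+t_{jk}$. For $\xi\in V$, the function $\xi^\top e^{-At}z(t)$ is piecewise constant and tends to zero. Its jumps therefore sum to $-\xi^\top e^{-At_0}Ax(t_0)$. Since $F$ is invertible, this is an arbitrary linear functional of $\xi$ as $x(t_0)$ varies. Hence:

> **(U)** For every functional $g$ on $V$ there are uniformly bounded Borel functions $v_{jk}$, each depending only on the timings of the periods before $k$, such that for all timings
> $$\sum_{j,k}v_{jk}\,c_je^{-F(kT+t_{jk})}=g.\tag{3}$$

**Lemma 6.1.** *Properties (Y) and (U) persist if a window is shrunk. They also persist if $W_j$ is replaced by $W_j+o\subset(-T/2,T/2)$, provided that $c_j$ is replaced by $c_je^{-Fo}$ in (Y) and by $c_je^{Fo}$ in (U).*

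*Proof.* Shrinking only removes timings. Moving is a change of variable in $Y_{jk}$ or in (3), and it does not alter which invariant subspaces $c_j$ annihilates. ∎

## 7 Decomposition

*Proof of Theorem 5.5.* Let $V'\neq0$ be invariant, and let $J$ be as in Definition 5.1. Then $J\neq\emptyset$, since otherwise $V'$ would be a witness.

In the simplex of weights $(\pi_i)_{i\in J}$, let $O_j$ be the set of $\pi$ for which some lag $\ell_j$ and some $\xi_j\in V'$ satisfy (1) for the index $j$. This set is a union of open sets, and $\pi_j>0$ on it. A common point of the $O_j$ would give a witness, so there is none.

By Theorem 4.1, some $\pi$ lies outside $O_j$ for every $j$ in its support $I$. By homogeneity in $\xi$, this means that (2) holds on $V'$.

Let $V''$ be the largest invariant subspace of $V'$ annihilated by all $c_j$ with $j\in I$. It is a proper subspace, and $V'/V''$ is a predictable block for $I$. Start with $V'=V$ and repeat the construction on $V''$ until the zero space is reached. The channels in $I$ vanish on $V''$, so they are never used again. ∎

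## 8 Trace Bounding of the Blocks

Equip a predictable block with the Euclidean norm
$$\|\xi\|^2:=\sum_{i\in I}\pi_i\int_0^\infty(c_ie^{-Ft}\xi)^2\,dt,$$
and use orthonormal coordinates. Let $\tilde C$ have the rows $\sqrt{\pi_j}\,c_j$. Differentiating $\|e^{Ft}\xi\|^2$ gives
$$F+F^\top=\tilde C^\top\tilde C,\qquad 2\operatorname{tr}F=\sum_{j\in I}\pi_j\|c_j\|^2.\tag{4}$$

*Proof of Theorem 5.6(a).* By (2),
$$\pi_j(c_j\xi)^2\le 2\Gamma\|\xi\|^2/h_j+2\pi_j(c_je^{-F\ell}\xi)^2.$$
Averaging over $\ell\in(0,h_j/2]$ gives $\pi_j\|c_j\|^2\le(2\Gamma+4)/h_j$. Now use (4). ∎

*Proof of Theorem 5.6(b).* Note that $e^L=2T/h\ge4q$. Put $\psi_j(t)=\sqrt{\pi_j}\,c_je^{Ft}\xi$ and $\ell=h/2$. For $0\le t\le\theta$, inequality (2) applied to $e^{Ft}\xi$ yields
$$|\psi_j(t)-\psi_j(t-\ell)|\le\sqrt{\Gamma/h}\,\|\xi\|.$$
At most $N:=\lceil\theta/\ell\rceil\le2T/h$ such steps lead from $t\in(0,\theta]$ into $(-\ell,0]$. Each endpoint is reached from at most $N$ values of $t$. Hence
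$$\|e^{F\theta}\xi\|^2=\|\xi\|^2+\sum_j\int_0^\theta\psi_j^2\le\left(1+2N+\frac{2q\theta N^2\Gamma}{h}\right)\|\xi\|^2\le e^{12L}\|\xi\|^2 .$$
By (4), $\|e^{Ft}\xi\|$ is nondecreasing in $t$. Thus $\|e^{Ft}\|\le e^{6L(1+t/\theta)}$ for $t\ge0$.

Let $s:=\Omega+12L/\theta$. Every eigenvalue then has $\operatorname{Re}\lambda\le s/2$, and the Laplace transform gives $\|(s-F)^{-1}\|\le2e^{6L}/s$. By (4),
$$\det\big(\mathrm{Id}+\tilde C(s-F)^{-1}\tilde C^\top\big)=\frac{\det(s+F^\top)}{\det(s-F)} .$$
Since $|s-\lambda|^2\le2s^2$, each eigenvalue contributes at least $\frac12\log(1+2\operatorname{Re}\lambda/s)\ge\operatorname{Re}\lambda/(2s)$ to the logarithm of the right side. The matrix on the left has size $|I|$, and $\|\tilde C\|^2\le2\operatorname{tr}F$. For $\chi:=\operatorname{tr}F/(s|I|)$ we obtain
$$\chi/2\le\log(1+4qe^{6L}\chi)\le7L+\log(1+\chi)\le7L+1+\chi/4 .$$
Therefore $\chi\le28L+4\le32L$. ∎

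## 9 Destabilizing Timings

This section proves Theorem 5.4. Fix a witness and restrict all data to $V'$. The indices $i,j$ range over $J$ unless stated otherwise.

### 9.1 From Integrals to Samples

The inequalities in (1) are strict, and $e^{-Ft}$ decays exponentially. So there is $\gamma\in(0,1)$ such that $\|e^{-Ft}\|^2=O(\gamma^{t/T})$ and (1) remains true with the factor $\gamma^{-1-t/T}$ under the integrals.

Let $\tilde f_{ij}$ equal $f_{ij}$ on $[\theta,\infty)$ and zero elsewhere, and set
$$G_{ij}(s):=\sum_{n\ge0}\gamma^{-n}\tilde f_{ij}(nT+s)^2 .$$
Let $\mathcal I_i\subset(-T,T)$ be intervals of length $h_j/2$. The translates $nT+\mathcal I_i$ are disjoint, and $n\le1+t/T$ on the $n$-th one. Consequently
$$\sum_i\pi_i\operatorname{avg}_{\mathcal I_i}G_{ij}\le\frac{2\pi_j}{\Gamma}.\tag{5}$$

### 9.2 Actuators

Assume (U) and choose $g$ nonzero on $V'$. For $j\in J$, draw all timings independently as follows. Choose $s$ uniformly in $W_j^-$, and let $t_{jk}$ be $s$ or $s+\ell_j$ with equal probability. Call this law $\nu_j$. The timings of the other actuators are fixed.

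For a bounded function $\Phi$ of the timing, let $\Phi^{jk}(t)$ be obtained by setting $t_{jk}=t$ and averaging over all other timings of the periods $\ge k$. Put
$$\delta_s^{jk}\Phi:=\Phi^{jk}(s)-\Phi^{jk}(s+\ell_j).$$
The variables $\Phi^{jk}(t_{jk})-\int\Phi^{jk}d\nu_j$ are the projections of $\Phi$ onto mutually orthogonal subspaces of $L^2$. Conditioning on $s$ shows that each has second moment at least $\frac14\operatorname{avg}_s\mathbb E(\delta^{jk}_s\Phi)^2$. Bessel's inequality gives
$$\sum_{j,k}\operatorname{avg}_{s\in W_j^-}\mathbb E(\delta_s^{jk}\Phi)^2\le4\,\mathbb E\Phi^2.\tag{6}$$

Apply $\delta_s^{jk}$ to (3), and evaluate the resulting functional at $e^{F(kT+s)}\xi_j$. Terms from earlier periods vanish, as do the other terms of period $k$. By (1), the term $(j,k)$ becomes $v_{jk}$. Since $v_{ik'}$ does not depend on $t_{ik'}$, we get
$$v_{jk}=-\sum_i\sum_{k'>k}\big(\delta_s^{jk}v_{ik'}\big)\int f_{ij}\big((k'-k)T+t-s\big)\,\nu_i(dt).$$
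All arguments of $f_{ij}$ here are at least $\theta$, by separation. Average over $s\in W_j^-$, and apply the Cauchy–Schwarz inequality and (5):
$$\frac{\gamma^k}{\pi_j}v_{jk}^2\le\frac2\Gamma\sum_{i,k'}\frac{\gamma^{k'}}{\pi_i}\operatorname{avg}_{s}\big(\delta_s^{jk}v_{ik'}\big)^2 .$$

The sum $\Sigma:=\sum_{j,k}\gamma^k\pi_j^{-1}\mathbb Ev_{jk}^2$ is finite because the $v_{jk}$ are bounded. Summing the last inequality and using (6) gives $\Sigma\le(8/\Gamma)\Sigma$. For $\Gamma>8$ this forces $\Sigma=0$. The left side of (3) then vanishes on $V'$ almost surely, which is a contradiction. The argument includes the case $J=\emptyset$. ∎

### 9.3 Sensors

Assume (Y), so that $J\neq\emptyset$, and let $\Gamma\ge2^{16}$. We first choose the measurements. Afterwards we find an initial state and a timing that produce them.

**Trial times.** For $s\in W_j^+$ define
$$g_j(s):=\sum_i\pi_i\operatorname{avg}_{s'\in W_i^+}\big[G_{ij}(s-s')+G_{ij}(s-s'+\ell_i)\big].$$
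By (5), $g_j$ has mean at most $4\pi_j/\Gamma$. Hence the set $M_j:=\{s\in W_j^+:g_j(s)\le8\pi_j/\Gamma\}$ fills at least half of $W_j^+$.

Draw $S_{jk}$ independently and uniformly from $M_j$. We treat the pairs $(j,k)$ as *rounds*, in increasing order of the almost surely distinct times $\tau_{jk}:=kT+S_{jk}$. Until the last step of the proof, we condition on all $S_{jk}$.

**Construction of the measurements.** We maintain a point $\xi\in V'$, initially zero, and a list of *constraints*, initially empty. A constraint is an affine function on $V'$ that we wish to keep positive. It has a linear part $a$ and a current radius $\varrho>0$. In fixed coordinates, set
$$H:=\mathrm{Id}+\sum_{\text{constraints}}a^\top a/\varrho^2 .$$

Sensors outside $J$ always report $\phi_{jk}$ at a fixed point of their window. When round $(j,k)$ begins, all measurements of earlier periods have been chosen, so $\phi_{jk}$ is known. Consider the affine functions
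$$Y^+:=Y_{jk}(S_{jk};\cdot),\qquad Y^-:=Y_{jk}(S_{jk}-\ell_j;\cdot).$$
Let $d$ be the linear part of $Y^+-Y^-$. By (1),
$$d\,e^{-F\tau_{jk}}\xi_j=1.\tag{7}$$
In particular $d\ne0$. Define
$$\sigma:=(dH^{-1}d^\top)^{1/2},\qquad\eta:=H^{-1}d^\top/\sigma,\qquad r_{jk}:=\sigma/32 .$$
Then $\eta^\top H\eta=1$ and $d\eta=\sigma$. The round has three steps.

1. Let $\Delta=Y^+(\xi)-Y^-(\xi)$. If $|\Delta|\ge\sigma/16$, put $X=0$. Otherwise let $X$ take the two values $\pm\frac1{16}-\Delta/\sigma$, with the probabilities that give mean zero. Replace $\xi$ by $\xi+X\eta$.
2. Halve the radius of every constraint whose value at $\xi$ is now below $\frac34\varrho$.
3. Report $y_k^{(j)}:=\frac12(Y^+(\xi)+Y^-(\xi))$. Add the two constraints $\pm(Y^+-y_k^{(j)})$ and $\mp(Y^--y_k^{(j)})$, with the signs that make them positive at $\xi$. Give both the radius $r_{jk}$.

In step 1 we have $|X|\le1/8$, and the conditional variance of $X$ is at most $2^{-8}$. After that step, $|Y^+(\xi)-Y^-(\xi)|\ge2r_{jk}$. So a new constraint has a value at least equal to its radius.

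At the end of each round, every constraint has value at least $\frac34\varrho$. Indeed, $|a\eta|\le\varrho$, so one move lowers the value by at most $\varrho/8$, to no less than $\frac58\varrho$. If the radius is then halved, the value is again at least the new radius.

**Radii are rarely halved.** The matrix $H$ only increases, and step 3 adds at least $d^\top d/(2r_{jk}^2)\succeq d^\top d/\sigma^2$. By the Sherman–Morrison formula, each round lowers $H^{-1}$ by at least $\frac12\eta\eta^\top$. Therefore, at the end of any round and also initially,
$$\sum_{\text{later rounds}}\eta\eta^\top\preceq2H^{-1}.\tag{8}$$
In particular, the martingale $\xi$ has finite total variance and converges almost surely to some $\xi_\infty$.

Consider a constraint that has just been created or halved. Its value is at least $\varrho$, and $aH^{-1}a^\top\le\varrho^2$. By (8), all future changes of its value have total variance at most $2^{-7}\varrho^2$. Another halving requires a drop of $\varrho/4$. By Kolmogorov's inequality, this has conditional probability at most $1/8$.

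Each constraint therefore has a final radius $\varrho_\infty>0$ almost surely. If it was created in round $(j,k)$, then
$$\mathbb E\big[\varrho_\infty^{-2}\mid\text{history up to its creation}\big]\le r_{jk}^{-2}\sum_{n\ge0}4^n8^{-n}=2r_{jk}^{-2}.\tag{9}$$

**The measurements are consistent.** At $\xi_\infty$, every constraint has value at least $\frac34\varrho_\infty>0$. So $y_k^{(j)}$ lies between $Y^+(\xi_\infty)$ and $Y^-(\xi_\infty)$. By continuity, $y_k^{(j)}=Y_{jk}(s_{jk};\xi_\infty)$ for some $s_{jk}\in W_j$.

By induction on $k$, the recursion in (Y) with $\xi_\infty$ and this timing reproduces all our measurements. For either constraint of round $(j,k)$, we also have
$$\sup_s|Y_{jk}(s;\xi_\infty)|\ge\tfrac38\varrho_\infty.\tag{10}$$

**The radii tend to infinity.** Let $\zeta=e^{-F\tau_{jk}}\xi_j$. By (7) and the Cauchy–Schwarz inequality, $r_{jk}^{-2}\le2^{10}\zeta^\top H\zeta$. For the two constraints of an earlier round $(i,k')$, the numbers $a\zeta$ are, up to sign,
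$$f_{ij}(\tau_{jk}-\tau_{ik'})\quad\text{and}\quad f_{ij}(\tau_{jk}-\tau_{ik'}+\ell_i).$$
Both arguments are at least $\theta$, by separation.

Let $P_{jk}$ be the expectation of $r_{jk}^{-2}$ given the trial times. Since radii only decrease, (9) gives, with a deterministic constant $D$,
$$P_{jk}\le D\pi_j\gamma^k+\sum_{(i,k')\text{ earlier}}Q_{jk,ik'}\,P_{ik'},\tag{11}$$
where
$$Q_{jk,ik'}:=2^{11}\big[\tilde f_{ij}(\tau_{jk}-\tau_{ik'})^2+\tilde f_{ij}(\tau_{jk}-\tau_{ik'}+\ell_i)^2\big].$$
This coefficient is a function of the two trial times $s=S_{jk}$ and $s'=S_{ik'}$. The set $M_i$ fills at least half of $W_i^+$, so for every $s\in M_j$,
$$\sum_i\sum_{k'\le k}\pi_i\gamma^{k'}\operatorname{avg}_{s'\in M_i}Q_{jk,ik'}(s,s')\le2^{12}\gamma^kg_j(s)\le\tfrac12\pi_j\gamma^k.\tag{12}$$

Iterating (11) bounds $P_{jk}$ by a sum over chains of successively earlier rounds. The rounds of a chain are distinct, so their trial times are independent. We now average over the trial times, starting at the earliest end of each chain and using (12) at every link. The chains with $n$ links contribute at most $2^{-n}D\pi_j\gamma^k$ in total. Hence
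$$\mathbb E\,r_{jk}^{-2}\le2D\pi_j\gamma^k .$$

By (9), the sum of $\varrho_\infty^{-2}$ over all constraints has finite expectation. The final radii therefore tend to infinity almost surely as $k\to\infty$. With (10), this contradicts (Y) and completes the proof of Theorem 5.4. ∎

## 10 Plants That Attain the Bounds

### 10.1 One Sensor and One Actuator

We choose a plant whose free derivative is a multiple of its state two periods earlier. Variations within a window can then be expressed through past values.

**Lemma 10.1.** *Let $m=p=1$, let both windows have length at most $h$, and put $a=1/(5h)$. Let $\mathcal R$ be a nonempty finite set of roots of*
$$\lambda=ae^{-2\lambda T}$$
*with positive real parts, closed under conjugation. Then some plant with spectrum $\mathcal R$ is exponentially stabilized by a controller of the form $u_{k+1}=\alpha u_k-y_k$ for odd $k$ and $u_{k+1}=u_k$ for even $k$.*

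*Proof.* **Plant.** The numbers $\zeta_\lambda=e^{-2\lambda T}=\lambda/a$ are distinct points of the open unit disc. Define
$$\Theta(\zeta):=\prod_{\lambda\in\mathcal R}\frac{\zeta_\lambda-\zeta}{1-\bar\zeta_\lambda\zeta}=\sum_{n\ge0}\Theta_n\zeta^n,\qquad\beta:=\Theta(0)>0 .$$
This Blaschke product is real. It satisfies $|\Theta_n|\le1$, $\Theta(1)=\pm1$ and $\Theta(1/\zeta)=1/\Theta(\zeta)$. Choose a minimal real realization
$$1+\zeta\,c(Z-\zeta)^{-1}b=\beta/\Theta(\zeta).$$
The matrix $Z$ has the simple eigenvalues $\zeta_\lambda$. So $A:=aZ$ has spectrum $\mathcal R$, and $e^{-2AT}=Z$.

Expansion at infinity gives $cb=1-\beta\Theta_0$ and $cZ^nb=-\beta\Theta_n$ for $n\ge1$. Dividing $Z^n-\zeta^n$ by $Z-\zeta$ then yields, for $n\ge1$,
$$P_n(\zeta):=\zeta\,cZ^n(Z-\zeta)^{-1}b=\frac{\beta\zeta^n}{\Theta(\zeta)}-\beta\sum_{l=1}^n\Theta_{n-l}\zeta^l .$$
Hence
$$|P_n(\zeta)|\le(1+n)\beta\qquad(|\zeta|=1).\tag{13}$$

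Let $\Delta$ be the time from the centre of the sensor window to the centre of the next period's actuator window. The plant is
$$\dot x=Ax+Ae^{A\Delta}b\,u,\qquad y=cx .$$

**Closed loop.** The vector $z=x+e^{A\Delta}bu$ obeys $\dot z=Az$ between updates. We now let $k$ count cycles of two periods. Let $z_k$ and $\bar u_k$ be the values of $z$ and $u$ at the centre of the sensor window that is used. The input is constant on that window.

With $\alpha=1-ce^{A\Delta}b-\epsilon\beta\Theta(1)$, the loop is
$$Zz_{k+1}=z_k+e^{-At_k}b\,v_k,\qquad\bar u_{k+1}=\bar u_k+v_k,\qquad v_k=-ce^{As_k}z_k-\epsilon\beta\Theta(1)\bar u_k .$$
Here $s_k,t_k$ are the deviations from the window centres, so $a|s_k|,a|t_k|\le1/10$.

For zero deviations, the return difference in the delay variable $\zeta$ is
$$R(\zeta)=\beta\Theta(1)\left[\frac{\Theta(1)}{\Theta(\zeta)}+\frac{\epsilon\zeta}{1-\zeta}\right].$$
For small $\epsilon>0$ we have $|R|\ge\beta/2$ on the closed disc. Near $\zeta=1$, the two terms in the bracket have real parts at least $3/4$ and $-\epsilon/2$. Elsewhere the first has modulus at least $1$, and the second is $O(\epsilon)$.

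The function $R$ has simple poles at $1$ and at the $\zeta_\lambda$. So the closed-loop polynomial $\det(\mathrm{Id}-\zeta Z^{-1})(1-\zeta)R(\zeta)$ has no zero in the closed disc. The nominal loop is therefore stable.

**Timing deviations.** Set
$$v_k^{(n)}:=\frac{(-at_k)^n}{n!}v_k,\qquad w_k:=\sum_{n\ge1}\frac{(as_k)^n}{n!}cZ^nz_k .$$
First suppose that only finitely many deviations are nonzero, so that all signals lie in $\ell_2$. Up to terms from the initial state, their generating functions satisfy
$$R\,\hat v=-\hat w-\sum_{n\ge1}P_n\hat v^{(n)},\qquad cZ^n\hat z=\sum_{n'\ge0}P_{n+n'}\hat v^{(n')}\quad(n\ge1).$$

Let $\mu:=\sum_{n\ge1}(1+n)10^{-n}/n!=1.1e^{0.1}-1<0.22$, and let $N_0:=|z_0|+|\bar u_0|$. Using Parseval's identity, (13) and $1+n+n'\le(1+n)(1+n')$, we get
$$\|v\|_2\le\frac2\beta\|w\|_2+2\mu\|v\|_2+O(N_0),\qquad\|w\|_2\le\mu(1+\mu)\beta\|v\|_2+O(N_0).$$
Since $2\mu(2+\mu)<1$, both norms are $O(N_0)$. Nominal stability then gives
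$$\sum_k|(z_k,\bar u_k)|^2\le D\,|(z_0,\bar u_0)|^2,$$
with $D$ independent of the timing. By truncation, this holds for every timing.

Applied from each cycle onward, the inequality shows that the tails of the sum contract by the factor $1-1/D$. Within a cycle, $x$ and $u$ are bounded by a fixed multiple of $|(z_k,\bar u_k)|$. This proves exponential stability. ∎

### 10.2 Proof of Theorem 5.3

With $w=2T\lambda$ and $\kappa=2T/(5h)>2/5$, the equation of Lemma 10.1 reads $we^w=\kappa$. Let $w_0>0$ be its real root. For $0<x\le w_0$, put
$$w(x)=x+\mathrm i\sqrt{\kappa^2e^{-2x}-x^2}.$$
This is a root whenever $\operatorname{Im}w(x)+\arg w(x)\in2\pi\mathbb Z$. That expression is continuous in $x$, vanishes at $w_0$, and is at least $\kappa e^{-x}-x$.

Suppose that $0\le\omega\le\kappa e^{-x}-x$. The intermediate value theorem gives a conjugation-closed set of
$$2\left\lfloor\frac{\omega}{2\pi}\right\rfloor+1\ge\frac{1+\omega}{1+2\pi}$$
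roots with $\operatorname{Re}w\ge x$ and $|\operatorname{Im}w|\le\omega$.

*(a)* If $\kappa\ge e$, take $x=1$ and $\omega=\kappa/e-1$. The real parts of these roots sum to at least $\kappa/20$. If $\kappa<e$, take the single root $w_0\ge\kappa/e$. In both cases Lemma 10.1 gives a plant with
$$\operatorname{ent}(A)\ge\frac{\kappa}{40T}=\frac1{100h}.$$

*(b)* Take $x=\frac14\log\kappa$ and $\omega=2\Omega T\le\sqrt{10\kappa}$. This choice is admissible once $\kappa$ exceeds an absolute constant, and it gives
$$2T\operatorname{ent}(A)\ge\frac{1+2\Omega T}{4(1+2\pi)}\log\kappa .$$
For smaller $\kappa$, both $\Omega T$ and $\log(2T/h)=\log(5\kappa)$ are bounded, and the single root $w_0$ suffices.

In both parts, use one such plant for each pair of actuator $j$ and sensor $j$, for $j\le q$, with $h=\max(h_{\mathrm u,j},h_{\mathrm y,j})$. Combine the plants block-diagonally and leave the remaining channels unconnected. The entropy rates add. ∎

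## 11 Conclusion

When every sensor and actuator has its own unknown timing, the reciprocal window lengths act as data rates. Their sum limits the entropy rate of every linear plant that a causal controller can keep bounded. For equal windows, the limit has the exact order $\min(m,p)/h$, and linear controllers already reach it on suitable plants. The sensor limit can disappear when sensors share their timing, so the distinction between common and individual jitter drawn in [GRU20] also determines what feedback can achieve.

Three questions remain open: the best constants, which we did not try to optimize; the exact order for plants below the Nyquist frequency; and the exact order when the sensor and actuator windows have very different length profiles.
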